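# Tight Asymptotic Estimates for All Strongly Connected VASS MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A VASS MDP is a finite Markov decision process whose transitions add integer vectors to a tuple of counters. It terminates when a counter becomes negative. We determine how long a strongly connected VASS MDP can run when all counters start at $n$. Either the running time is unbounded, or there is a function
$$Z(n)=E_{j_1}(\cdots E_{j_l}(n^k)\cdots)$$
with the following property. For every $\varepsilon>0$, the probability of running for $Z(n^{1-\varepsilon})$ steps tends to 1 under some strategy, and the probability of running for $Z(n^{1+\varepsilon})$ steps tends to 0 under all strategies. Here $k$ is a positive integer and $E_1,E_2,\dots$ are exponentiation, the tower function and the higher Ackermann functions. The alternative is decidable and $Z$ is computable. The same holds for the maximum of each counter and the number of uses of each transition. We start from Ajdarów's theorem for the polynomial case $l=0$. In the remaining cases the previously known estimate was the lower estimate $2^{\sqrt n}$.

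## 1 Introduction

**Probabilistic Programs & VASS:** Vector addition systems with states (VASS) serve as abstractions in the complexity analysis of integer programs [11]. Variables become counters, and tests become non-deterministic choices. If the program also tosses coins, its abstraction is a Markov decision process over a VASS, or VASS MDP.

**Termination Complexity:** Expected running time describes such systems poorly, since it is already infinite for a fair random walk. Ajdarów and Kučera [3] therefore introduced *asymptotic estimates*, which are bounds that hold with probability tending to one. They classified one-dimensional VASS MDPs and named a full effective classification in several dimensions as a challenge. For strongly connected VASS MDPs, Ajdarów [1, 2] showed that each complexity is either polynomial, with a computable degree, or has the lower estimate $2^{\sqrt n}$. The second case covers everything from exponential time to non-termination.

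**Our Setting:** We consider strongly connected VASS MDPs with demonic non-determinism and ask for the actual growth in the second case. Randomness matters here even when the counters never grow.

**Example 1.** Fix $k\ge1$ and represent a point of $[0,2n]^k$ by $k$ pairs of complementary counters. The control state stores signs $\sigma_1=+1$ and $\sigma_2,\dots,\sigma_k\in\{\pm1\}$. The strategy repeatedly selects a *move* $i\le k$, which adds $\sigma_i$ to coordinate $i$ and, if $i<k$, flips $\sigma_{i+1}$. After each move a fair coin is tossed. On heads, the strategy also adds a vector of its choice from $\{-3,\dots,3\}^k$.

The sum of the counters is constant. A non-probabilistic VASS with this property runs for polynomial time or forever. The present system has the tight estimate $2^{n^k}$ (Section A.3).

**Our Contribution:** Let $\mathcal F$ be the termination complexity, a counter complexity or a transition complexity of a strongly connected VASS MDP. Theorem 3 shows that one of the following holds:

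- $\mathcal F$ is unbounded;
- $\mathcal F$ has a tight asymptotic estimate $E_{j_1}(\cdots E_{j_l}(n^k)\cdots)$.

The case and all the integers are computable. For instance, one can distinguish $2^{n^2}$, $2^{n^3}$, $2^{2^{n^2}}$ and a tower of height $n^5$. Since the least non-polynomial function on the list is $2^n$, the square root left open in [2] can also be removed.

The main probabilistic tool (Lemma 8) gives a decidable condition under which a strategy can reproduce the exact effect of any transition on a given set of counters, including a transition that it does not control. When the condition fails, some transitions can be bounded (Lemma 7). The two statements give matching exponents.

Strong connectivity cannot simply be dropped. An example in [2] has every superpolynomial function, but no polynomial, as an upper estimate. We prove computability only and make no claim about efficiency.

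**Related Work:** For non-probabilistic VASS, Leroux [9] separated polynomial from exponential complexity, and Zuleger [13] computed the polynomial degree in the strongly connected case. Kučera, Leroux and Velan [8] determined the level in the Grzegorczyk hierarchy, which does not distinguish $2^n$ from $2^{2^{n^5}}$. The asymptotic analysis of VASS MDPs began with linear expected time [4].

We use several ideas from this literature:

- Local copies of counters and nested schedules come from [13].
- The duality between flows and ranking functions comes from [7, 13, 3].
- The recursion through levels of fast-growing functions is in the spirit of [8].
- Bins and the repair of accumulated noise come from [2].
- Section A.2 adapts the interleaving of strategies used to show that the opponent in a multi-energy game needs no memory [12].

The only result on VASS MDPs that we use without proof is Theorem 4, from [1].

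## 2 Preliminaries

### 2.1 VASS Markov Decision Processes

A *VASS MDP* $\mathcal A$ has finitely many states, $d$ counters, and a finite set $T$ of transitions $t=(p,\mathbf u,q)$ with $\mathbf u\in\mathbb Z^d$. Every state has an outgoing transition and is either non-deterministic or probabilistic. A probabilistic state carries a rational distribution with full support on its outgoing transitions. A *strategy* chooses the transitions in non-deterministic states. It may use the history and private randomness.

A computation terminates when a counter becomes negative. We write $\mathcal L$ for the number of steps until then, $\mathcal C[c]$ for the supremum of counter $c$ before then, and $\mathcal T[t]$ for the number of uses of $t$. Throughout, $\mathcal A$ is strongly connected.

An *action* is either one outgoing transition of a non-deterministic state or the set of all outgoing transitions of a probabilistic state. An *end component* (EC) is a non-empty union of actions that forms a strongly connected graph. The *MECs* of a union of actions $S$ are the maximal ECs contained in $S$. We call $S$ *clean* if it is the union of its MECs. We write $\#S$ for the number of steps of a computation that use transitions of $S$.

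### 2.2 Asymptotic Estimates for VASS MDPs

Let all counters start at $n$, and let $\mathcal F$ be one of $\mathcal L,\mathcal C[c],\mathcal T[t]$. Following [1, 2, 3], a function $f$ is

- a *lower estimate* of $\mathcal F$ if for every $\varepsilon>0$ some initial state and strategy satisfy $\mathbb P[\mathcal F\ge f(n^{1-\varepsilon})]\to1$;
- an *upper estimate* if for every $\varepsilon>0$ all initial states and strategies satisfy $\mathbb P[\mathcal F\ge f(n^{1+\varepsilon})]\to0$;
- a *tight estimate* if it is both.

We call $\mathcal F$ *unbounded* if every function is a lower estimate. We abbreviate "with probability tending to 1" by w.h.p.

Strategies see $n$, so upper estimates are uniform over strategies. By strong connectivity, lower estimates hold from every initial state. By the law of large numbers, the transitions of one action have the same estimates among the functions defined next.

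### 2.3 The Scale

Let $E_1(x)=2^x$ and $E_{j+1}(x)=E_j^{x}(1)$. Superscripts on $E_j$ denote iteration, and arguments are rounded down. Thus
$$E_j^{\,i}(E_{j+1}(x))=E_{j+1}(x+i).\tag{1}$$
The *scale* $\mathcal S$ consists of the functions
$$E_{j_1}(\cdots E_{j_l}(n^k)\cdots),\qquad l\ge0,\quad j_1\ge\dots\ge j_l\ge1,\quad k\in\{1,2,\dots\}.$$
Order them first by the word $j_1\dots j_l$, lexicographically with proper prefixes smaller, and then by $k$. This is a well-order $\prec$, by Cantor normal form. The successor $Z^+$ of $Z$ has exponent $k+1$. By (1), $Y\prec Z$ implies $Y(n^{1+\varepsilon})=o(Z(n^{1-\varepsilon}))$ for small $\varepsilon$.

For an arbitrary function $g$, write $g\prec Z$ if $g(m)\le Y(m^{1+o(1)})$ for some $Y\prec Z$ in $\mathcal S$. The argument $m^{1+o(1)}$ absorbs constant factors. If $Y$ is not a polynomial, it also absorbs constant powers. Hence, for non-polynomial $Z$, the functions $g\prec Z$ are closed under sums and products.

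Constants in $O(\cdot)$, and constants called $C$, never depend on $n$. We omit inessential rounding.

### 2.4 Multi-components and Rankings

A *multi-component* [2], or *flow* for short, is a vector $\mathbf f\in\mathbb R_{\ge0}^T$ that is conserved at every state and leaves each probabilistic state in the prescribed proportions. Its *effect* is $\sum_t\mathbf f(t)\mathbf u_t$. It is *full* on $S$ if its support is $S$. A flow or walk is *$K$-null* if it has zero effect on all counters in $K$.

For a counter $c$ and $V\subseteq T$, the *local copy* $(c,V)$ assigns $\mathbf u_t(c)$ to $t\in V$ and $0$ to other transitions. A flow *respects* it if the corresponding weighted sum vanishes.

Let $S$ be a union of actions, $X$ a set of counters and $\Phi$ a set of local copies. A *ranking* for $(S,X,\Phi)$ is a function on $S$ of the form
$$\rho(t)=b(q)-b(p)+\lambda\cdot\mathbf u+\sum_{\varphi\in\Phi}\mu_\varphi\,\varphi(t),\qquad t=(p,\mathbf u,q),$$
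whose mean on every action of $S$ is at most $0$. Here $\lambda\ge0$ is supported on $X$, while $b$ and $\mu$ have arbitrary signs.

**Lemma 2.** *Either some ranking for $(S,X,\Phi)$ has $\lambda\ne0$ or a negative mean on some action, or there is a rational flow that is full on $S$, respects $\Phi$, and has positive effect on every counter in $X$.*

This is Stiemke's theorem of the alternative, with one variable for each action and one slack variable for each counter in $X$.

## 3 Classification of Strongly Connected VASS MDPs

**Theorem 3.** *Let $\mathcal A$ be a strongly connected VASS MDP and let $\mathcal F\in\{\mathcal L,\mathcal C[c],\mathcal T[t]\}$. Then $\mathcal F$ is either unbounded or has a tight asymptotic estimate in $\mathcal S$. It is decidable which case holds, and the estimate is computable.*

We begin from the polynomial case.

**Theorem 4** ([1, Theorem 6])**.** *For $\mathcal A$ and $\mathcal F$ as above, either $n^k$ is a tight estimate of $\mathcal F$ for some positive integer $k$, or $2^{\sqrt n}$ is a lower estimate. The case is decidable and $k$ is computable.*

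Since $\mathcal L=\sum_t\mathcal T[t]$, it suffices to treat counters and actions, which we call *quantities*. A *partial solution* is a set of *known* quantities, each with a tight estimate in $\mathcal S$ called its *growth*. We require that every polynomial and every known growth be a lower estimate of every unknown quantity. Theorem 4 supplies a partial solution.

**Lemma 5.** *Fix a partial solution. Let $Z\in\mathcal S$ be non-polynomial and larger than all known growths, or let $Z=\infty$. There is an algorithm $\mathrm{Test}(Z)$ with two possible outcomes.*

1. *It returns an unknown quantity that has an upper estimate $Y\in\mathcal S$ with $Y\prec Z$.*
2. *It fails, and $Z$ is a lower estimate of every unknown quantity. For $Z=\infty$, this means that they are all unbounded.*

*Proof of Theorem 3.* If $\mathrm{Test}(\infty)$ fails, we are done. Otherwise some unknown quantity has an upper estimate in $\mathcal S$, so $\mathrm{Test}(Z)$ succeeds for some $Z\in\mathcal S$. Take the least such $Z$. All its predecessors are lower estimates of all unknown quantities. The upper estimate $Y$ of the returned quantity therefore satisfies $Z=Y^+$.

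Consequently there is a non-polynomial $Y$ such that $\mathrm{Test}(Y^+)$ succeeds and either $Y$ is the largest known growth or $\mathrm{Test}(Y)$ fails. Find such a $Y$ by enumeration. It is a lower estimate of all unknown quantities and an upper estimate of the returned one. Adding that quantity gives a larger partial solution, and we repeat. ∎

Section 4 develops the probabilistic tools. Section 5 defines the test. Sections 6 and 7 prove the two parts of Lemma 5.

## 4 Stable End Components

Suppose that the counters in a set $K$ are known to be bounded. We describe the ECs in which a strategy can keep these counters under control.

A *weight* is a function $w:K\to[0,1]$ of one of two kinds. A *binary* weight takes only the values $0$ and $1$. A weight *of order $k$* is
$$w(c)=\min\{1,a(c)/k\},$$
where $a(c)$ is the degree of $c$ if $c$ has polynomial growth, and $a(c)=\infty$ otherwise.

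A *plan* in a union of actions $S$ consists of a non-empty set $F$ of probabilistic states whose actions lie in $S$, together with one outgoing transition for each of them. A walk in $S$ *obeys* the plan if it leaves states of $F$ only by these transitions. In all other states the walk is unrestricted.

The plan is *resisted* if there are an infinite obeying walk and a constant $C$ such that, for all $i\ge1$, the first $i$ steps

- visit $F$ at least $i/C-C$ times, and
- change each $c\in K$ by at most $Ci^{w(c)}$ in absolute value.

Intuitively, a plan is a streak of bad luck at the states of $F$.

**Lemma 6.** *It is decidable whether a plan is resisted. If it is not, then an obeying walk visits $F$ at most $\kappa$ times, where*

- *$\kappa=O(s^d)$ for a binary weight, provided that the counters of weight $0$ stay in intervals of length $s\ge1$;*
- *$\kappa=O(m^{k-1})$ for a weight of order $k$, provided that each $c\in K$ with $a(c)<\infty$ stays in an interval of length $O(m^{a(c)})$.*

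The proof is in Section A.1.

An EC $L$ is *$K$-balanced* if every ranking for $(L,\emptyset,\{(c,L):c\in K\})$ is identically zero. This can be decided by linear programming. By Lemma 2, a balanced EC has a full $K$-null flow.

A union of actions is *$(K,w)$-stable* if it is clean, its MECs are $K$-balanced, and every plan in it is resisted.

Let $U$ be an EC and $D\subseteq U$ a union of actions. To *stabilize* $U\setminus D$, repeatedly apply the first applicable rule:

1. Add to $D$ the actions outside the MECs of $U\setminus D$.
2. For an unbalanced MEC, add the actions on which a witnessing ranking is not identically zero.
3. For an unresisted plan, add the actions of $F$.

In upper bounds, "while" restricts attention to the longest prefix of the computation that satisfies the stated conditions and has not terminated. All such bounds are uniform over strategies.

**Lemma 7.** *Let $B\ge 2^\kappa+1$, with $\kappa$ as in Lemma 6, and let $0<\delta<1$. While a computation stays in $U$, satisfies the bounds defining $\kappa$, keeps the counters of $K$ below $B$, and has $\#D\le N$, the actions added by stabilization are used at most $(N+1)(B/\delta)^{O(1)}$ times with probability $1-O(\delta)$.*

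*Proof.* By Markov's inequality, it suffices to bound the expected number of uses by $(N+1)B^{O(1)}$ for a single rule. The steps in $D$ cut the computation into at most $N+1$ stretches.

For rule 1, the expected number of steps outside the MECs is $O(1)$ per stretch, as in every finite MDP.

For rule 2, the partial sums $\Sigma$ of the ranking within a stretch form a supermartingale with $|\Sigma|\le CB$. The process $(CB-\Sigma)^2$ is then a submartingale. Its expectation increases by a positive constant at each action being added. These actions are thus used $O(B^2)$ times per stretch in expectation.

For rule 3, group the departures from $F$ into consecutive blocks of $\kappa+1$. Each block follows the plan with conditional probability at least $p_{\min}^{\kappa+1}$, where $p_{\min}$ is the least transition probability. By Lemma 6, a completed block that follows the plan is interrupted by a step in $D$. The expected number of blocks is therefore at most $(N+1)p_{\min}^{-\kappa-1}$. ∎

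A *routine* is a strategy together with an almost surely finite stopping rule. It is *closed* if it stops in its initial state. Its *mean* is the expected vector of transition counts. The mean of a closed routine of finite expected length is a flow.

A routine is *tame* if its length has an exponential tail and its first $i$ steps surely change each $c\in K$ by $O(i^{w(c)})$. A *loop* is a tame closed routine that is surely $K$-null.

**Lemma 8.** *Let $L$ be a MEC of a $(K,w)$-stable set and let $p$ be a state of $L$. The following routines exist inside $L$.*

1. *(Imitation.) For each $(q,\mathbf u,q')\in L$, a tame routine leads from $q$ to $q'$ and surely has the same effect on $K$ as $\mathbf u$.*
2. *(Repair.) After any walk in $L$ from $p$ with effect $\mathbf v$ on $K$, a sequence of $O(1+|\mathbf v|)$ imitations returns to $p$ and cancels this effect. Between the imitations, the accumulated effect on $K$ stays within $O(1)$ of the segment from $\mathbf v$ to $\mathbf 0$.*
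3. *(Loops.) Every full $K$-null flow on $L$ is the mean of a loop at $p$.*

The proof is in Section A.2. For a weight of order $k$, the lemma shows that w.h.p. $2^{m^k}$ repetitions of a loop each take $O(m^k)$ steps, and hence move a counter of degree $a(c)$ by only $O(m^{a(c)})$. An unresisted plan instead contributes a factor $2^{O(m^{k-1})}$ in Lemma 7. This gap is why the exponents are integers.

## 5 Pseudo-Algorithm

The test is a chain of procedures. Each receives an EC $U$, a set $X$ of counters to examine, a disjoint set $K$ of counters already bounded, and a union $D$ of actions already bounded. It *marks* the counters of $X$ that it can bound. The others *survive*. Sets of transitions are always intersected with the current $U$, and choices are resolved in a fixed order.

Procedures call one another through a single rule.

> **Delegation to $\Pi$ across $R$.** Let $X'$ be a non-empty set of unmarked counters of $X$. Suppose that, on every MEC of $U\setminus R$, the procedure $\Pi$ marks all of $X'$ when asked to examine $X'$ with the current $K$ and $D$. Then mark $X'$.

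The callee ignores the other unmarked counters, as if they were infinite.

### 5.1 Outer Procedures

An *outer procedure* alternately stabilizes $U\setminus D$ for $(K,w)$ and applies delegation, until nothing changes. Marked counters join $K$. There are two families.

- $\mathrm{Pow}_i$ delegates to $\mathrm{Pow}_{i-1}$ across a set $R'_{i-1}$ if $i\ge2$. The procedure $\mathrm{Pow}_1$ delegates to $\mathrm{Lin}_1$, defined below, across a set $R_1$. Newly marked counters get weight $1$.
- $\mathrm{It}_j$, for $1\le j\le\infty$, gives weight $0$ to all of its current $K$. It delegates across its current $D$, to $\mathrm{It}_{j-1}$ if $D\ne\emptyset$ and to $\mathrm{It}_0$ otherwise. Here $\infty-1=\infty$.

We define $\mathrm{It}_0$ to be $\mathrm{Pow}_1$ with weight $0$ on its input $K$, with $R_1=\emptyset$, and with $h=1$ below. Delegation across a non-empty set shrinks $U$. Hence $\mathrm{It}_\infty$ is well defined and coincides with $\mathrm{It}_j$ for $j>|T|$.

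### 5.2 Linear Procedures

The procedures $\mathrm{Lin}_1,\dots,\mathrm{Lin}_h$ find bounds that are linear in the initial values of $X$. Their parameters are sets
$$K=K_1\supseteq\dots\supseteq K_h,\qquad D=S_1\supseteq\dots\supseteq S_h\supseteq R_h\supseteq\dots\supseteq R_1,$$
and weights $w_i$ on $K_i$, with $w_1=w$. Intuitively, $\mathrm{Lin}_i$ may lose factors as large as the quantities in $K_i$ and $S_i$.

The procedure $\mathrm{Lin}_i$ leaves $K$ and $D$ unchanged. It maintains its set $M_i$ of marked counters, initially empty, and a set $D_i$, initially $D_{i-1}$, where $D_0=D$. It inherits $M_j$ and $D_j$ for $j<i$ from its callers. Let $\Phi_i$ contain, for each $1\le j\le i$, the local copies

- $(c,L)$, where $c\in K_j$ and $L$ is a MEC of $U\setminus D_j$;
- $(c,V)$, where $c\in M_j$ and $V$ is a MEC of $U\setminus S_j$.

It repeatedly applies the first of the following rules that changes something.

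1. Stabilize $U\setminus D_i$ for $(K_i,w_i)$.
2. Take a ranking for $(U\setminus D_i,X\setminus M_i,\Phi_i)$. Mark the support of $\lambda$ and add the actions of negative mean to $D_i$.
3. If $i<h$, delegate to $\mathrm{Lin}_{i+1}$ across $R_{i+1}$.

### 5.3 The Test

Let $K[Y]$ and $D[Y]$ consist of the counters and actions of the partial solution whose growth is $\prec Y$. The form of $Z$ determines a *top procedure* and its parameters.

**Case 1: $Z=2^{n^k}$.** The top procedure is $\mathrm{Pow}_1$, and $h=k$. The weight $w_i$ has order $k-i+1$, and
$$R_i=D[n^i],\qquad K_i=K[2^{n^{k-i+1}}],\qquad S_i=D[2^{n^{k-i+1}}].$$

**Case 2: $Z=2^{2^{n^k}}$.** The top procedure is $\mathrm{Pow}_k$, and $h=k$. Put $R'_i=D[n^{k-i+1}]$ and $R_i=D[2^{n^i}]$.

**Case 3: the word of $Z$ consists of at least three ones.** The top procedure is $\mathrm{Pow}_2$, and $h=2$. Put $R'_1=D[\log\log Z]$ and $R_1=R_2=D[\log Z]$.

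In Cases 2 and 3, all weights are binary and vanish exactly on $K[\log Z]$. The sets $K_i,S_i$ are the current $K,D$ of the enclosing call of $\mathrm{Pow}_i$.

**Case 4: $Z=E_{j+1}\circ Y$ has first letter $j+1\ge2$.** The top procedure is the outer procedure with weight $0$ that delegates to $\mathrm{It}_j$ across $D[Y]$.

**Case 5: $Z=\infty$.** The top procedure is $\mathrm{It}_\infty$.

$\mathrm{Test}(Z)$ runs the top procedure on $\mathcal A$, with $K,D$ the known quantities and $X$ the unknown counters. It returns the first counter marked, or action added, by the top procedure. If there is none, it fails.

We will use that $T\setminus D[Y]$ is clean whenever the top procedure delegates. If $D[Y]$ is empty or equal to $D$, this follows from strong connectivity or stability. Otherwise $Y$ is a lower estimate of all actions outside $D[Y]$. An action outside the MECs of $T\setminus D[Y]$ would then have an upper estimate $\prec Y$, by the argument for rule 1 in Lemma 7, which is impossible.

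The sets across which we delegate increase along each chain and are contained in $D$ and all $S_j$. Passing to a callee's EC therefore never splits a MEC of $U\setminus S_j$ or $U\setminus D_j$. Cleanliness and stability are inherited.

## 6 Upper Asymptotic Estimates

We prove part 1 of Lemma 5. Put $m=\lceil n^{1+\varepsilon}\rceil$. Then w.h.p. every known quantity of growth $Y$ is $O(Y(m))$.

We follow the execution of the test. Each bound, once established, is added to the conditions under which later bounds are derived. To analyze a delegation, we cut the computation at stopping times into *pieces*, each inside one MEC of $U\setminus R$. We apply the callee's bound to each piece, conditionally on its past. A step between pieces changes the counters by $O(1)$.

Each use of stabilization or a ranking on a piece may fail with probability $O(\delta)$. We add up these probabilities afterwards.

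**Lemma 9.** *Let $B_1\ge\dots\ge B_h\ge2$, let $1/\delta\le B_h^{O(1)}$, and let $r_j\ge1$ be integers. Consider a call of $\mathrm{Lin}_i$ and a computation in its EC while the following hold.*

- *For all $j$, the number $B_j$ bounds the counters of $K_j$, the count $\#S_j$, and the number $2^{\kappa}$ belonging to $w_j$.*
- *For $j>i$, we have $\#R_j\le r_{i+1}\cdots r_j$.*
- *A number $y\ge1$ bounds the initial values of $X$ and $\#D_{i-1}$. For $1\le j<i$, it also bounds $B_j(\#D_j+1)$ and $B_j$ times each counter of $M_j$.*

*Then, outside the failure events, $\#D_i$ and the counters of $M_i$ are at most $yG_i$, where*
$$G_i=\prod_{j\ge i}B_j^{O(r_{i+1}\cdots r_j)}.$$

*Proof.* Use downward induction on $i$. There are $O(1)$ rule applications, so it suffices to show that each multiplies the current bound $x\ge y$ by a factor of the stated form. For rule 1 this is Lemma 7.

For rule 2, let $\Sigma$ be the sum of the ranking over the steps outside $D_i$. This is a supermartingale. The computation enters a MEC of $U\setminus D_j$ at most $\#D_j+1$ times, and a MEC of $U\setminus S_j$ at most $B_j+1$ times. Every local copy in $\Phi_i$ therefore sums to $O(xB_i)$ over every prefix. The omitted steps and the terms $b(q)-b(p)$ contribute $O(x)$. Thus
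$$\Sigma=\lambda\cdot\mathbf v+O(xB_i),$$
where $\mathbf v\ge0$ is the current counter vector.

So $\Sigma+CxB_i$ is a non-negative supermartingale. The maximal inequality and optional stopping bound the support of $\lambda$, and the number of actions of negative mean, by $O(xB_i/\delta)$ with probability $1-O(\delta)$.

For rule 3, cut at every step in $R_{i+1}$. Also cut whenever, for some $j>i+1$, the current piece has accumulated $r_{i+2}\cdots r_j$ steps in $R_j$. This gives $O(r_{i+1})$ pieces. Starting from $2xB_i$, the induction hypothesis multiplies the bound by $O(G_{i+1})$ on each piece. ∎

**Lemma 10.** *Consider $\mathrm{Pow}_h$ in Case 2, in Case 3, or as $\mathrm{It}_0$. Let $B\ge2$ bound $2^\kappa$, the initial values of $X$, and its input quantities $K$ and $\#D$. Let $s\ge2$ and $r\ge1$ be integers, and put $s_j=s^{r^{j-1}}$. While $\#R_j\le s_j$ and $\#R'_j\le r^{h-j}$ for all $j$, everything marked or added is at most $B^{s_h^{O(1)}}$ with probability $1-O(1/B)$.*

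*Proof.* All cuts occur at steps in the input $D$. There are thus $B^{O(1)}$ pieces, and a suitable $\delta=B^{-O(1)}$ gives the claimed probability.

Let $B_j$ denote the current bound in the enclosing $\mathrm{Pow}_j$. By Lemma 9 with $r_j=s_j$, a call of $\mathrm{Lin}_1$ multiplies any bound of at least $B_1$ by at most $\prod_jB_j^{s_j^C}$.

We claim that $\mathrm{Pow}_i$ yields the bound $y^{s_i^{O(1)}}$ under two conditions: $\#R'_j\le r^{i-j}$ for $j<i$, and $y$ bounds $B$, the initial values of $X$, and $B_j^{s_j^C}$ for all $j>i$. The case $i=h$ is the lemma.

Let $x\ge y$ be the current bound. Stabilization gives $x^{O(1)}$. For $i=1$, delegation has at most $s_1+1$ pieces, each contributing a factor $x^{s_1^{O(1)}}$.

For $i>1$, cut as in Lemma 9 into $O(r)$ pieces that satisfy the first condition for $i-1$. Start from the bound $x^{s_i^C}$. By induction, each piece raises the bound to a power $s_{i-1}^{O(1)}$. The total power is $s_{i-1}^{O(r)}=s_i^{O(1)}$. ∎

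**Lemma 11.** *Let $1\le j<\infty$. While $y\ge2$ bounds the counters of $K$, the count $\#D$ and the initial values of $X$, everything marked or added by $\mathrm{It}_j$ is at most $E_j^{O(1)}(y)$ with probability $1-O(1/y)$.*

*Proof.* Let $x$ be the current bound. Stabilization gives $2^{x^{O(1)}}$. Delegation has at most $x+1$ pieces.

If the callee is $\mathrm{It}_0$, start from $2^{x^{O(1)}}\ge2^\kappa$. By Lemma 10, each piece raises the bound to a constant power, giving $E_1^{O(1)}(x)$. Otherwise induction gives $E_{j-1}^{O(x)}(x)\le E_j(O(x))$.

We may assume that the bound at least doubles from piece to piece. The failure probabilities then sum to $O(1/y)$. ∎

*Proof of Lemma 5, part 1.* In each case we obtain a bound $g(m)\prec Z$, with $g$ independent of $\varepsilon$.

In Case 1, take $B_j=2^{O(m^{k-j})}m^{O(1)}$ and $r_j=O(m)$. There are $m^{O(1)}$ pieces, so $\delta=m^{-O(1)}$ suffices. Since $R_1=\emptyset$, Lemmas 7 and 9 give
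$$2^{O(m^{k-1}\log m)}\prec Z.$$

In Cases 2 and 3, we have $\kappa\prec\log Z$, so we can take $m\le B\prec Z$ in Lemma 10. In Case 2, take $s=m^{O(1)}$ and $r=O(m)$. The bound is $B$ raised to the power $2^{O(m^{k-1}\log m)}$, which is $\prec Z$. In Case 3, take $s\prec\log Z$ and $r\prec\log\log Z$. The double logarithm of the bound is
$$\log\log B+O(r\log s)\prec\log\log Z,$$
because $\log\log Z$ is not a polynomial.

In Case 4, let $B\prec Z$ bound $m$ and the known quantities, and let $r$ bound $\#D[Y]$. Lemmas 7 and 11 give $E_j^{O(r+1)}(B)$. If $Y=n$, then $r=0$, and this is bounded by a fixed iterate of $E_j$ at $m$. Otherwise some $Y'\prec Y$ satisfies $r=O(Y'(m))$ and $B\le E_{j+1}(O(Y'(m)))$. By (1), the bound is $E_{j+1}(O(Y'(m)))\prec Z$.

In Case 5, apply Lemma 11 with $j=|T|+1$. ∎

## 7 Lower Asymptotic Estimates

Suppose that $\mathrm{Test}(Z)$ fails, and put $m=\lfloor n^{1-\varepsilon}\rfloor$. We construct a strategy that w.h.p. raises every unknown quantity to $Z(m)$. In Case 5, $Z(m)$ stands for an arbitrary number of at least $n$.

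### 7.1 Bins and Trips

As in [2], we split the counter vector into a constant number of summands, called *bins*, and charge each step to one of them. The computation has not terminated as long as all bins are non-negative. Using separate bins, we first raise each known counter of growth $Y$ to $Y(n^{1-\varepsilon/2})$. Afterwards we can afford deviations of $Y(m^{1+o(1)})$ on that counter.

A *trip* along $t=(p,\mathbf u,q)$ consists of a fictitious move from $p$ to $q$, a closed routine at $q$, and a fictitious move back. The two moves have no effect. Trips may be nested, always to bounded depth, so any state of an EC can be visited by $O(1)$ trips inside it. We call the non-fictitious steps *proper*.

Trips can be replaced by proper steps in two ways.

**By a shuttle.** Let $t$ be known, with growth $Y$. Run a strategy for its lower estimate from $p$ in a separate bin, keeping it suspended between uses. For the outward move, resume it until it has just taken $t$. For the return, resume it until it reaches $p$. It sees only its own history, so w.h.p. it provides $Y(m^{1+o(1)})$ trips. We use one shuttle for each transition and nesting depth.

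**By a loop.** Let $t$ lie in a $(K,w)$-stable set. Repeat a loop at $p$ with full mean until $t$ has just been taken. Suspend the loop, and finish it for the return. This is $K$-null. For any $x\ge2$, with probability $1-x^{-2}$ it takes $O(\log x)$ steps and moves each $c\in K$ by $O((\log x)^{w(c)})$.

### 7.2 Witness Strategy

Consider a finished call that has a survivor. Its *realization* with *stock* $y$ and *target* $z\ge y$ will be a closed routine with trips, starting at any state of $U$. With probability $1-O(y^{-1/2})$, it has these properties:

- No counter of $X$ ever drops by more than $y$, and every survivor finally gains at least $z$.
- The total effect on the input $K$ is zero.
- There are $O(z)$ proper steps for a linear procedure, and $z^{O(1)}$ for an outer procedure.

Trips, deviations on $K$, and changes to inherited sets $M_j$ are accounted for in Section 7.4.

Fix a sufficiently small constant $0<\eta\le1/100$. Except in the top call, we require $z\le\mathrm{cap}(y)$, as follows.

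| Procedure | $\mathrm{cap}(y)$ |
|---|---|
| $\mathrm{Lin}_i$ | $y\,W_i^{1/2}$ |
| $\mathrm{Pow}_i$ | $\min\{y^{e_i},2^{y^\eta}\}$ |
| $\mathrm{It}_j$, $j<\infty$ | $E_{j+1}(y^\eta)$ |
| $\mathrm{It}_\infty$ | $\infty$ |

Here $e_i=2^{m^i}$ in Case 2, and $e_i=\infty$ otherwise. To define $W_i$, let $y_i$ and $\hat y_i$ be the stocks of the enclosing calls of $\mathrm{Lin}_i$ and $\mathrm{Pow}_i$. Put $W_0=y_1$, $W_1=y_1^\eta$ and $W_{h+1}=2$. For $2\le i\le h$, put
$$W_i=\min\{y_1^{\eta^i},\,2^{m^{k-i+1}}\}\ \text{ in Case 1},\qquad W_i=\hat y_{i-1}^{\,\eta^i}\ \text{ otherwise}.$$
A callee's stock will be at least a constant fraction of its caller's, and the top stock is $\Omega(n)$. Hence $W_{i+1}=O(W_i^\eta)$ and $W_h\to\infty$.

A realization puts half of its stock into a *reserve* and the other half into a working bin. It proceeds in *rounds*. At *level* $x$, the working bin holds at least $x$ of every survivor. The level starts at $y/2$, and the realization stops when it reaches $2z$.

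A round of $\mathrm{Lin}_h$ is described in Section 7.3. Every other procedure uses the fact that delegation no longer applies.

Let $X_1$ be the set of survivors. As long as $X_i\ne\emptyset$, choose a MEC of $U\setminus R$ and a counter $c_i\in X_i$ that survives when the callee examines $X_i$ there. Put $X_{i+1}=X_i\setminus\{c_i\}$. In a round at level $x$, visit these MECs in order by $O(1)$ trips, and realize the $i$-th call with stock $x/(2d)$ and target $z_i$.

To reach level $x'$, take the last target to be $2x'$. Take $z_i=Cz_{i+1}$ for a linear callee, and $z_i=z_{i+1}^C$ for an outer callee. The calls before the $i$-th consume at most $x/2$ of $c_i$. The later calls ignore $c_i$, but by their step bounds they consume at most $z_i/2$ of it. So the round reaches level $x'$. We may take
$$x'=\min\{2z,\ \mathrm{cap}(x/2d)/C'\}\quad\text{or}\quad x'=\min\{2z,\ \mathrm{cap}(x/2d)^{1/C'}\},\tag{2}$$
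for a linear or outer callee respectively, where $\mathrm{cap}$ is that of the callee.

Levels grow at least geometrically until the last round. There are therefore $O(\log z)$ rounds, and the failure probabilities and step counts add up to the required bounds.

### 7.3 Iterating Multi-Components

Fix a finished call of $\mathrm{Lin}_h$ that has a survivor, together with its callers. Put $K_0=K$, $w_0=w_1$ and $K_{h+1}=\emptyset$.

**Lemma 12.** *Suppose that $\Lambda=\Omega(y_1)$ and $\Lambda=O(y_jW_j^{1/2})$ for all $1\le j\le h$. There is a closed routine with trips, called a pass of volume $\Lambda$, which with probability $1-O(\Lambda^{-1/2})$ has these properties.*

1. *It takes $O(\Lambda)$ proper steps and raises every survivor by $\Omega(\Lambda)$.*
2. *It changes each $c\in M_j$ by $O(\Lambda/W_j)$ in total, and by at most $y_j/8+O(\Lambda/W_j)$ at any time.*
3. *It is $K$-null, and each $c\in K_j\setminus K_{j+1}$ deviates by*
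$$O\Big(W_{j+1}^4+\sum_{l=0}^{j}(\log W_l)^{w_l(c)}\Big).$$
4. *It makes $O(1)$ trips in $U$ and, for each $2\le j\le h$, $O(W_j)$ further trips along $U\setminus S_j$.*

A round of $\mathrm{Lin}_h$ at level $x$ is a pass whose volume is a small constant multiple of $x$. It multiplies the level by a constant greater than $1$.

*Proof.* Choose flows $\mathbf f_j$ that are full on $U\setminus D_j$, as follows. By balance, $\mathbf f_0$ can be taken $K$-null on each MEC. For $j\ge1$, rule 2 of $\mathrm{Lin}_j$ no longer applies. Lemma 2 gives a flow respecting $\Phi_j$, which we restrict to the current $U$. The flow $\mathbf f_h$ has positive effect on the survivors. Put
$$\mathbf g_h=\mathbf f_h,\qquad \mathbf g_j=\mathbf g_{j+1}+\mathbf f_j/W_{j+1}.$$
Every $\mathbf f_l$ with $l\ge j$ is $K_j$-null on each MEC of $U\setminus D_j$.

*Inside one MEC.* Call the imitations and loops of Lemma 8 for $U\setminus D_j$ the *$j$-routines*. Only a fixed finite family of them will be used. Put $N_h=1$ and $N_j=W_{j+1}^3N_{j+1}$, so that $N_j\le W_{j+1}^4$.

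By downward induction on $j$, we construct a closed routine $\ell^j_L$ for each MEC $L$ of $U\setminus D_j$. It is surely $K_j$-null and has mean exactly $N_j\,\mathbf g_j|_L$. It consists of at most $W_{j+1}^5$ $j$-routines and at most $W_{j+1}^4$ further steps.

For $j=h$, take a loop. For $j<h$, write $W=W_{j+1}$ and use three stages.

(a) Travel by imitations to each MEC $L'\subseteq L$ of $U\setminus D_{j+1}$, and run $\ell^{j+1}_{L'}$ there $W^3$ times. Abandon the whole stage as soon as a $(j+1)$-routine has lasted $C\log W$ steps.

(b) Repair the effect on $K_j$ and return to the initial state.

(c) Run loops to correct the mean.

Without abandonment, the transition counts in (a) have mean $N_j\mathbf g_{j+1}|_L+O(1)$ and standard deviation $O(W^{3/2}W_{j+2}^5)=o(W^2)$. For large $C$, abandonment has probability at most $W^{-20}$. By Cauchy–Schwarz, it changes the counts by $o(1)$ in expectation.

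As $\mathbf g_{j+1}|_L$ is $K_j$-null, stage (b) has expected length $o(W^2)$. Since $N_j/W\ge W^2$, the mean still missing after (b) is
$$(N_j/W)\,\big(\mathbf f_j|_L+o(1)\big).$$
This vector lies in the linear space spanned by the $K_j$-null flows on $L$. Fix finitely many full $K_j$-null flows whose cone contains a neighbourhood of $\mathbf f_j|_L$ in that space. In (c), run their loops the required numbers of times, using randomized rounding. This makes the mean exact.

The runs in (a) take $O(W^3W_{j+2}^5\log W)\le W^4$ steps. Stages (b) and (c) therefore use $O(W^4)$ $j$-routines. This completes the induction.

*Deviations on $K$.* For $l\ge1$, an $l$-routine is cut off after $O(\log W_l)$ steps. The pass will contain $W_0^{O(1)}$ $0$-routines, so with probability $1-W_0^{-2}$ the same bound holds for $l=0$.

Let $c\in K_j\setminus K_{j+1}$. The further steps of $\ell^j_L$ move $c$ by $O(W_{j+1}^4)$. For $l<j$, completed runs of $\ell^{l+1}_{L'}$ have no effect on $c$, and at most one run is abandoned before the repair. For every $l\le j$, travel has bounded effect, completed loops have none, and repair moves along a segment towards zero. Each $l\le j$ thus adds only the deviation of a single $l$-routine, up to $O(1)$. Tameness gives property 3.

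*Between MECs.* Call the MECs of $U\setminus S_j$ the *$j$-blocks*. The $1$-blocks are the MECs of $U\setminus D_0$. To execute volume $v$ on a $1$-block $L$, run $\ell^0_L$ exactly $\lfloor v/N_0\rfloor$ times.

To execute volume $v$ on a $j$-block with $j\ge2$, split $v$ into the fewest equal batches of size at most $\gamma y_j$, where $\gamma$ is a small constant. For each batch, visit all $(j-1)$-blocks inside the $j$-block by trips, and execute the batch on each. The pass visits every $h$-block once and executes volume $\Lambda$ there.

The number of batches in $j$-blocks is $O(1+\max_{l\ge j}\Lambda/y_l)=O(W_j)$. This gives property 4.

There are $O(\Lambda)=O(y_1^{1.01})$ runs of routines $\ell^0_L$, and the length of each has second moment $O(y_1^{0.1})$. By Kolmogorov's inequality, with probability $1-O(y_1^{-0.6})$ all partial transition counts stay within $O(y_1^{0.9})=O(\Lambda/W_1)$ of their nominal values. This error also covers rounding and the current unfinished run.

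The nominal total is $\Lambda\mathbf g_0=\Lambda(\mathbf f_h+o(1))$, which gives property 1. On each $j$-block, the flows $\mathbf f_l$ with $l\ge j$ have zero effect on $M_j$. So $\mathbf g_0$ has effect $O(1/W_j)$ there. An unfinished batch contributes at most $y_j/8$ when $\gamma$ is small. This gives property 2. ∎

### 7.4 Analysis of the Strategy

**Numbers of rounds.** Equation (2) gives the following bounds per call.

- $\mathrm{Lin}_i$ makes $O(1+\log W_i/\log W_{i+1})$ rounds. This is $O(m)$ in Case 1. In Case 2 it is $O(e_i)$, by the cap of $\mathrm{Pow}_i$ for $i<h$, and because $\log Z(m)=e_h$ for $i=h$.
- A non-final round of $\mathrm{Pow}_1$ raises $x$ to at least $x^{1+\eta/3}$. There are $O(\log\log z)$ rounds, and $O(\log e_1)=O(m)$ in Case 2.
- For $i\ge2$, a non-final round of $\mathrm{Pow}_i$ raises $x$ to $x^{e_{i-1}/C}$ or to $2^{x^\eta/C}$. The latter happens $O(1)$ times, since $Z$ is then a fixed tower of exponentials. This gives $O(m)$ rounds in Case 2 and $O(1)$ in Case 3.
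- If the callee is $\mathrm{It}_{j-1}$ with $j$ finite, two non-final rounds raise $x$ to at least $E_j(x)$. If the callee is $\mathrm{It}_\infty$, one round suffices.

**Reserves of linear calls.** A call of $\mathrm{Lin}_1$ contains $(\log y_1)^{O(1)}$ rounds at all depths, and hence at most $\sqrt{y_1}$ trips. Replace those outside $D$ by loops of $U\setminus D$, charged to its reserve.

The passes inside a call of $\mathrm{Lin}_j$ have total volume $O(y_jW_j^{1/2})$. By Lemma 12, they change $M_j$ by at most $y_j/8+o(y_j)$ at any time. The reserve covers this.

**Reserves of outer calls.** Let $K,D$ be the input sets and $K',D'$ the final sets. Trips outside $D'$ made by the call's own rounds are replaced at once by loops of $U\setminus D'$. At level $x$, this costs $O(\log x)$ steps from the working bin. If $D'=\emptyset$, no trips remain.

In the top call, $K'=K$ and $D'=D$, since the test failed. In any other call, replace the trips along $D'\setminus D$ by loops of the stable set $U\setminus D$, charged to the reserve. We check that there are at most $\sqrt y$ such trips and that the counters of $K'\setminus K$ deviate by $o(y)$.

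For $\mathrm{Pow}_i$, including $\mathrm{It}_0$, there are $(\log z)^{O(1)}=y^{O(\eta)}$ rounds at all depths. Each makes $O(W_{i+1})=O(y^\eta)$ trips along $D'\setminus D$. By Lemma 12, the counters of $K'\setminus K$ deviate by $O(\log z+W_{i+1}^4)$, apart from the replaced trips. Both claims follow for small $\eta$.

For $\mathrm{It}_j$ with $j\ge1$ and $D'\ne\emptyset$, only its own $O(y^\eta)$ rounds use $D'$. Its callees give weight $0$ to $K'$, so their deviations are $O(1)$.

**Known counters.** It remains to pay for the quantities of the partial solution. Counters of weight $0$ deviate by $O(1)$, which settles Cases 4 and 5. In Cases 2 and 3, the other known counters deviate by $O(\log Z(m))$ and have growth at least $\log Z$.

In Case 1, $\log W_l=O(m^{k'})$, where $k'$ is the order of $w_l$. A counter of degree $a$ therefore deviates by $O(m^a)$. A counter of growth $2^{n^b}$ lies in $K_j\setminus K_{j+1}$ for $j=k-b$. It deviates by $O(W_{j+1}^4)+m^{O(1)}=2^{O(m^b)}$.

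The loops that replace trips obey the same bounds. All these deviations are affordable by Section 7.1.

**Known actions.** A procedure reached by delegation across $D[Y]$ makes no trips along that set. Its shuttles therefore suffice if its total number of rounds, over all its calls, is at most $Y(m^{1+o(1)})$. Multiplying the bounds per call along the chain gives the following totals.

| Case | Procedure | Total rounds | Known actions in its EC have growth at least |
|---|---|---|---|
| 1 | top | $O(\log m)$ | $n$ |
| 1 | $\mathrm{Lin}_i$ | $O(m^i\log m)$ | $n^i$ |
| 2 | $\mathrm{Pow}_i$ | $O(m^{k-i+1})$ | $n^{k-i+1}$ |
| 2 | $\mathrm{Lin}_i$ | $2^{O(m^i)}$ | $2^{n^i}$ |
| 3, 4, 5 | top | $O(1)$ | $n$ |
| 3 | $\mathrm{Pow}_1$ | $O(\log\log Z(m))$ | $\log\log Z$ |
| 3 | $\mathrm{Lin}_i$ | $(\log Z(m))^{O(1)}$ | $\log Z$ |
| 4 | $\mathrm{It}_j$ | $O(Y(m))$ | $Y$ |

In Cases 4 and 5, we count only calls whose EC contains an action of the partial solution. Deeper calls contain none.

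The further trips in Lemma 12 use such actions only in Case 1. There, a known action outside $S_j$ has growth at least $2^{n^{k-j+1}}$, which pays for $W_jm^{O(1)}$ trips. All remaining trips can thus be replaced by shuttles.

*Proof of Lemma 5, part 2.* Since the test failed, all unknown counters survive the top call and $T\setminus D$ is stable. If there are unknown counters, realize this call with stock $\Omega(n)$ and target $CZ(m)$.

Then visit every MEC of $T\setminus D$ and repeat a loop with full mean $\Theta(Z(m))$ times. For suitable constants, w.h.p. this uses every unknown transition $Z(m)$ times without exhausting an unknown counter. Each loop w.h.p. takes $O(\log Z(m))$ steps, simultaneously for all repetitions, so the known counters deviate as allowed above. ∎

## 8 Conclusion

Every termination, counter and transition complexity of a strongly connected VASS MDP is unbounded or has a computable tight asymptotic estimate in one well-ordered scale.

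We have not determined the computational complexity of finding that estimate. Asymptotic estimates also hide factors $n^{o(1)}$ in the argument, so they do not distinguish $2^n$ from $2^{n\log n}$. Without strong connectivity the growth can depend on the required confidence level, and we leave its computation open.

## A Full Proofs

### A.1 Proof of Lemma 6

For a binary weight, a plan is resisted exactly when some obeying closed walk through $F$ is null on the counters of weight $0$. One direction repeats this walk. The other direction, and the bound $O(s^d)$, follow from the pigeonhole principle. The existence of such a walk is decidable by [7].

For a weight of order $k$, we use layers as in [13]. Let $G_0$ be the graph of transitions permitted by the plan. A *circulation* is a non-negative vector on transitions that is conserved at every state, with no condition on probabilities.

For $l\ge1$, consider the circulations on $G_{l-1}$ that respect $(c,V)$ whenever $a(c)<l$ and $V$ is a component of $G_{l-a(c)}$. Let $G_l$ be the union of their supports. This graph is computable and is a disjoint union of strongly connected components.

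*Claim 1. A walk that keeps each $c$ in an interval of length $O(m^{a(c)})$ takes $O(m^{l-1})$ steps outside $G_l$.*

For $l=1$, the transitions outside $G_1$ lie on no cycle. For $l>1$, induction shows that the walk enters a component of $G_{l-a(c)}$ only $O(m^{l-a(c)-1})$ times. Each stay has effect $O(m^{a(c)})$ on $c$.

The transition counts of the walk therefore violate all constraints defining the $l$-th cone of circulations by $O(m^{l-1})$. By Hoffman's bound [6], the distance from a fixed polyhedral cone is at most a constant times the violation of its constraints. All members of the cone vanish outside $G_l$, which proves the claim.

*Claim 2. For $t\in G_l$ and $m\ge1$, some closed walk of length $O(m^l)$ uses $t$ at least $m^l$ times and moves each $c$ by $O(m^{a(c)})$.*

Use induction on $l$. Fix an integer circulation $\mathbf f$ in the $l$-th cone with support $G_l$. Define a *tour* of each component $V$ of $G_i$, for $1\le i\le l$. For $i=l$, it is an Euler tour of $\mathbf f|_V$. For $i<l$, it visits each component of $G_{i+1}$ inside $V$ by trips and tours it $m$ times. Its proper steps have transition counts $m^{l-i}\mathbf f|_V$.

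Tour the component of $G_1$ containing $t$ exactly $m$ times. If $a(c)<l$, every tour with $i=l-a(c)$ is null on $c$ and has $O(m^{a(c)})$ proper steps. If $a(c)\ge l$, the length bound suffices.

There are $O(m^i)$ trips made by tours in $G_i$, for each $i<l$. Replace them by shuttles as in Section 7.1, using the walks supplied by induction, repeated a constant number of times. Each of the boundedly many shuttles adds a deviation $O(m^{a(c)})$. This proves the claim.

If $G_k$ contains a transition leaving a state of $F$, concatenate the walks of Claim 2 at that state for $m=1,2,4,\dots$. The result resists the plan. Otherwise Claim 1 gives the bound $O(m^{k-1})$. Applied to the first $m^k$ steps of a supposed resisting walk, it also shows that the plan is not resisted. ∎

### A.2 Proof of Lemma 8

We use two auxiliary facts.

**Short walks.** Since $L$ has a full rational $K$-null flow, some $K$-null closed walk uses all its transitions. Subtracting the counts of any closed walk from a large multiple of its counts leaves an Eulerian graph. Hence, for $J\subseteq K$, the effects on $J$ of closed walks form a lattice, independent of the base state. In particular, every walk can be cancelled by a return walk.

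Moreover, suppose that some walk from $q$ to $q'$ has effect $\mathbf v$ on $J$. Then one such walk has length $O(1+|\mathbf v|)$ and stays within $O(1)$ of the segment from $\mathbf 0$ to $\mathbf v$. To obtain it, take a fixed walk to $q'$ and then follow lattice points near the segment. Their consecutive differences are bounded, so they are effects of finitely many fixed closed walks.

Thus imitation for $J$ implies repair for $J$.

**Drift** (compare [5]). Suppose that a routine runs in phases of lengths $\tau_i$, with a potential $P_i\ge0$ before phase $i$. Assume the following, conditionally on the past, for constants $\gamma,H>0$.

- We have $P_{i+1}-P_i+\gamma\tau_i\le\xi_i$, where $|\xi_i|$ has a uniform exponential tail.
- If $P_i>H$, the mean of $\xi_i$ is at most $-\gamma$.
- If $P_i\le H$, phase $i$ is the last with probability bounded away from zero.

If $P_1$ has an exponential tail, then so does the total length. Indeed, for small $\theta>0$, the process $\exp(\theta(P_i+\gamma\sum_{j<i}\tau_j))$ is a supermartingale while $P_i>H$. The times between phases with $P_i\le H$ therefore have uniform exponential tails, and the number of such phases has a geometric tail.

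Put $J=\{c\in K:w(c)<1\}$.

**Step 1: following a prescribed walk.** Let $\beta$ be a finite walk in $L$. We construct a routine whose path is an interleaving of $\beta$ with prefixes of boundedly many fixed resisting walks.

An *agent* is a sequence $(t_1,\dots,t_r)$ of transitions of $L$ leaving distinct probabilistic states $q_1,\dots,q_r$. Its *depth* is $r$, and its plan prescribes $t_i$ at $q_i$. Each agent has a *script*. The script of the empty agent is $\beta$. Every other agent has a script that starts at $q_r$ and resists its plan.

To see that such a script exists, restrict the plan to the states reachable from $q_r$ by obeying walks. The restricted plan is resisted, and we may start its resisting walk at a state of that plan. This walk never leaves the reachable set, so it obeys the whole plan. Prefix it with an obeying walk from $q_r$.

Maintain a stack $A_0,\dots,A_r$, where $A_0$ is the empty agent and $A_i=(t_1,\dots,t_i)$. Each $A_{i-1}$ is waiting at $q_i$ in its script, and the top agent is at the actual state. Proceed as follows.

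- When the top agent arrives at some $q_i$ with $i\le r$, remove $A_i,\dots,A_r$ and save this part of the stack with $A_i$.
- In a non-deterministic state, the top agent takes the next transition of its script.
- In a probabilistic state $q$, let $t$ be the outcome. If $t$ is next in the top agent's script, that agent advances. Otherwise push its extension by $t$, together with the part of the stack saved with that extension, if any. The new top agent is at $q$, and its plan prescribes $t$. So it can advance.

Stop when the empty agent finishes $\beta$. The actual state is then the end of $\beta$. The other agents contribute $O(i^{w(c)})$ to counter $c$ during the first $i$ steps. With probability at least $p_{\min}^{|\beta|}$, they contribute nothing.

To bound the length $\tau$, let $n_r$ count the steps of agents of depth $r$ among the first $i$ steps. For $r\ge1$, these agents arrive at states of their own plans at least $n_r/C-C$ times. After each arrival, the next step belongs to an agent of smaller depth with probability at least $p_{\min}$. By Azuma's inequality, for each fixed $\gamma>0$, with probability $1-O(e^{-\Omega(i)})$,
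$$n_0+\dots+n_{r-1}\ge p_{\min}n_r/C-O(1)-\gamma i\qquad\text{for all }r\ge1.$$
Depths are bounded, so $\sum_rn_r\le C'(n_0+1+\gamma i)$, with $C'$ independent of $\gamma$. Choose $\gamma=1/(2C')$ and use $n_0\le|\beta|$. It follows that
$$\tau\le O(1+|\beta|)+\xi,\tag{3}$$
where $\xi\ge0$ has an exponential tail, uniformly in $\beta$.

**Step 2: imitation for $J$.** Work in phases, and let $\mathbf v$ be the effect on $J$ still to be produced. In each phase, choose a short walk to the target state with effect $\mathbf v$. Follow it by Step 1, with fresh agents. Stop when a phase ends with $\mathbf v=\mathbf 0$.

After a phase of length $\tau$, we have $|\mathbf v(c)|=O(\tau^{w(c)})$ for $c\in J$. Short walks stay near their segments, so the deviation at time $i$ is surely $O(i^{w(c)})$.

Take $P=|\mathbf v|$. All weights on $J$ are below $1$, so for small $\gamma$, equation (3) gives
$$P_{i+1}+\gamma\tau_i\le2\gamma\tau_i+O(1)\le P_i/2+O(1)+\xi.$$
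If $P_i$ is bounded, the short walk is followed exactly with probability bounded away from zero. The drift fact shows that the routine is tame.

**Step 3: from imitation to loops.** Suppose that tame imitation is available for $J'\in\{J,K\}$. The means of tame, closed, surely $J'$-null routines at $p$ form a convex cone, by concatenation and randomization. This cone consists of $J'$-null flows.

Let $\mathbf f$ be a full $J'$-null flow of total mass $1$. For $N$ steps, choose transitions in proportion to $\mathbf f$, and then repair $J'$. For fixed $N$, this routine is tame. The first part is an irreducible Markov chain with transition frequencies $\mathbf f$. Its effect on $J'$ has expected size $o(N)$, so the whole routine has mean $N\mathbf f+o(N)$.

The cone is therefore dense among the $J'$-null flows. A convex set contains the relative interior of its closure [10, Theorem 6.3]. Hence the cone contains every full $J'$-null flow.

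**Step 4: imitation for $K$.** First, the effects on $K$ of flows span those of closed walks. Suppose that a linear functional $\mu$ vanishes on the former. Since a full flow exists, flows span the solution space of the flow equations. Thus there is a $b$ for which $b(q)-b(p)+\mu\cdot\mathbf u$ has mean zero on every action. By balance, it vanishes on every transition. So $\mu$ vanishes on closed walks.

Let $\mathcal V$ be the span of the effects on $K$ of $J$-null closed walks. Perturbing a full $K$-null flow now gives finitely many full $J$-null flows whose effects on $K$ positively span $\mathcal V$. By Step 3, they are means of tame, closed, surely $J$-null routines at any chosen state.

To imitate a transition, first imitate it on $J$. The effect $\mathbf v$ still to be produced lies in $\mathcal V$ and has an exponential tail. Continue in phases at the target state until $\mathbf v=\mathbf 0$.

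- If $|\mathbf v|$ is large, run one of the routines just constructed whose mean effect has inner product $\Omega(|\mathbf v|)$ with $\mathbf v$. The Euclidean norm of $\mathbf v$ decreases by a positive constant in expectation.
- If $|\mathbf v|$ is bounded, try to follow a fixed closed walk with effect $\mathbf v$. At the first deviation, repair $J$ and end the phase. The attempt succeeds with probability bounded away from zero.

The drift fact applies with $P=|\mathbf v|$. All phases are $J$-null and come from a finite family of tame routines, so the whole routine is tame. This proves part 1. Short walks give part 2, and Step 3 with $J'=K$ gives part 3. ∎

### A.3 Analysis of Example 1

During a run of tails, move $1$ occurs $O(n)$ times, and move $i+1$ occurs $O(n)$ times between successive moves $i$. Hence $O(n^k)$ consecutive tails force termination. This gives the upper estimate $2^{n^k}$.

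For the lower estimate, let $K$ contain all counters and take the weight $1/k$, which has order $k$. We check stability.

Choose moves uniformly and vary the distribution of the vector added on heads. This yields full flows whose effects cover a neighbourhood of zero in $\mathbb R^k$. The counter part of a ranking must therefore vanish on all effects. Its state part is then constant by strong connectivity. So the system is balanced.

Next, always add the zero vector on heads. For even $m$, let $P_k$ consist of $m$ moves $k$. For $i<k$, let $P_i$ consist of $m$ repetitions of "move $i$, then $P_{i+1}$". Whatever the coin outcomes, $P_1$ stays in a box of side $O(m)$ and visits every probabilistic state $\Omega(m^k)$ times. By Lemma 6, every plan is resisted.

Now repeat a loop with full mean $\Theta(2^{m^k})$ times, where $m=\lceil n^{1-\varepsilon}\rceil$. W.h.p. every repetition takes $O(m^k)$ steps and so moves the counters by $O(m)=o(n)$. Thus $2^{n^k}$ is also a lower estimate. ∎
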